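\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\tr}{^{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par\noindent{\bf Proof }}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Symmetric ADMM with a Semiconcave Block:\\ A Sharp Period-Two Law and Its Application to Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\small\bf Abstract}\vskip 1mm
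Most convergence proofs for the nonconvex alternating direction method of multipliers (ADMM) need the second block to stay smooth after the kernel of its constraint matrix is minimized out. Without full column rank this block may be only semiconcave, and we show that the usual range condition then does not ensure convergence. We determine what holds instead, assuming the range condition, objectives bounded below and globally solved subproblems. Let $r,s$ be the two dual stepsizes with $\rho=r+s\in(0,2)$, let $\beta$ be the penalty, and let $L$ be the semiconcavity constant of the reduced block. With a large enough proximal term, the steps of the first block tend to zero on every such problem if and only if $r-s=2$ and $\rho>1+L/\beta$. The reduced second block is then asymptotically two-periodic, and the method approaches stationarity for an explicit doubled problem. If the first block is a convex quadratic with reduced curvature below $\beta$, the ordinary relaxed ADMM is asymptotically two-periodic on every such problem if and only if $\rho>1+L/\beta$. We apply this to the unsmoothed amplitude loss of phase retrieval. For $1<\rho<2$ and a penalty above a constant depending only on $\rho$, with high probability ADMM recovers every nonzero signal in $\C^m$, up to a global phase, from $O(m)$ noiseless complex Gaussian magnitudes and from almost every starting point.

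\vskip 3mm\noindent{\small\bf Keywords:} Nonconvex optimization, symmetric ADMM, semiconcavity, periodic orbits, phase retrieval

\noindent{\small\bf Mathematics Subject Classification (2020):} 65K05; 90C26; 94A12

\section{Introduction}

This paper concerns the two-block problem
\begin{equation}\label{P}
\min\left\{f(x)+g(y)\mid Ax+By=b,\ x\in\R^m,\ y\in\R^n\right\},
\end{equation}
where $A\in\R^{l\times m}$, $B\in\R^{l\times n}$, $b\in\R^l$, and $f$ is proper and lower semicontinuous. The function $g:\R^n\to\R$ is \emph{semiconcave}: $g-\frac{L_g}{2}\|\cdot\|^2$ is concave for some $L_g>0$. Every function with an $L_g$-Lipschitz gradient qualifies. So do many nonsmooth losses, such as truncated quadratics and the squared distance to an arbitrary nonempty closed set. A central example in signal processing is phase retrieval, in which $x_\natural\in\C^m$ is sought from the entrywise moduli $d=|Ax_\natural|$ by solving
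\begin{equation}\label{PR}
\min\left\{\tfrac12\big\||y|-d\big\|^2\ \big|\ Ax-y=0,\ x\in\C^m,\ y\in\C^l\right\}.
\end{equation}

With the augmented Lagrangian
\[
\mathcal L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-b\rangle+\tfrac\beta2\|Ax+By-b\|^2,
\]
the symmetric ADMM with two dual stepsizes \cite{HMY} and a proximal term reads as follows.

\begin{algorithm}\label{alg}\rm
[Symmetric ADMM for problem (\ref{P})] Choose $\beta>0$, $G\succeq0$, stepsizes $r,s$ with $\rho:=r+s\in(0,2)$, and $(x_0,y_0,\lambda_0)$. For $k=0,1,\dots$, compute
\begin{align*}
x_{k+1}&\in\operatorname*{Argmin}_x\ \mathcal L_\beta(x,y_k,\lambda_k)+\tfrac12\|x-x_k\|_G^2,\\
\lambda_{k+\frac12}&=\lambda_k-r\beta(Ax_{k+1}+By_k-b),\\
y_{k+1}&\in\operatorname*{Argmin}_y\ \mathcal L_\beta(x_{k+1},y,\lambda_{k+\frac12}),\\
\lambda_{k+1}&=\lambda_{k+\frac12}-s\beta(Ax_{k+1}+By_{k+1}-b).
\end{align*}
\end{algorithm}
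A \emph{run} is any infinite sequence satisfying these relations, with ties broken arbitrarily. The case $s=1$, $G=0$ is the \emph{relaxed ADMM} of \cite{EB} with relaxation factor $\rho$, which is a form of Douglas--Rachford splitting.

Nonconvex convergence theory for such methods mostly rests on Lipschitz smoothness of one block \cite{LP15,LP16,WYZ}. Themelis and Patrinos \cite{TP} showed that it suffices for the image function
\begin{equation}\label{h}
h(u)=\inf\{g(y)\mid b-By=u\}
\end{equation}
to be smooth, and obtained tight parameter ranges in that case. A Lipschitz gradient passes from $g$ to $h$ if $B$ has full column rank, if $g$ is convex, or if the minimizer in (\ref{h}) is Lipschitz in $u$, as assumed in \cite{WYZ}. Gon\c{c}alves et al. \cite{GMM} allow $B$ to have a kernel by using a proximal term in the $y$-subproblem. More recent work relaxes smoothness under other structural hypotheses \cite{AS} or under subtransversality \cite{LYCM}.

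Our starting point is the paper of Bai, Liang, Guo and Jing \cite{BLGJ}. Their method, with parameters $(\tau,\alpha)$, is Algorithm \ref{alg} with $s=1$, $\rho=\tau+\alpha\in(0,1)$ and an extrapolated proximal center. They state a convergence theorem for smooth $g$ with neither a rank condition on $B$ nor a proximal term in $y$. Their proof uses $\|B\triangle y\|^2\ge\sigma_B\|\triangle y\|^2$, where $\sigma_B$ is the least positive eigenvalue of $BB\tr$. This inequality fails on the kernel of $B$, and Example \ref{ex} shows that the theorem fails too. The cause is that $h$ can have concave kinks, as the loss in (\ref{PR}) does, and the algorithm may then have no fixed point.

We determine what replaces convergence. Put $L=L_g/\sigma_B$, and assume the range condition and lower bounds stated in Section 3.
\begin{itemize}
\item \emph{Arbitrary $f$.} For sufficiently large $G$, we have $x_{k+1}-x_k\to0$ on every problem if and only if
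\begin{equation}\label{line}
r-s=2\qquad\text{and}\qquad\rho>1+L/\beta.
\end{equation}
In that case $(By_k,\lambda_k)$ is asymptotically two-periodic, and the best squared stationarity residual of an explicit doubled problem is $\mathcal O(1/k)$ (Theorems \ref{T1} and \ref{T3}). This includes the problem of minimizing the distance between two arbitrary closed sets. Condition (\ref{line}) forces $r>1$ and $s<0$, outside the region used for convex problems in \cite{HMY}.
\item \emph{Convex quadratic $f$.} Once $\beta$ exceeds the reduced curvature of $f$, the relaxed ADMM is asymptotically two-periodic on every problem if and only if $\rho>1+L/\beta$. Below this threshold there are attracting cycles of every odd period $N\ge3$ (Theorems \ref{T2} and \ref{T3}).
\item \emph{Phase retrieval.} Let $A$ be complex Gaussian with $l\ge C_0m$, let $1<\rho<2$, and let $\beta\ge C_0/\min\{\rho-1,2-\rho\}$, where $C_0$ is an absolute constant. With high probability, the relaxed ADMM for (\ref{PR}) converges to the true signal, up to phase, from almost every starting point (Theorem \ref{T4}).
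\end{itemize}

The main tool is an energy that is symmetric in two consecutive iterates. This idea comes from the period-two theorems for symmetric neural networks \cite{GO,MW}. Cycles of Douglas--Rachford iterations on finite sets were studied in \cite{BDL}.

ADMM is an established method for phase retrieval \cite{WYLM}. Fannjiang and Zhang \cite{FZ} analyzed the fixed points and local behavior of the iteration for (\ref{PR}) with $\rho=1$. For alternating projections with Gaussian data, Waldspurger \cite{W} proved recovery from $O(m)$ measurements after a careful initialization, and Zhang \cite{Z} treated random initialization with about $m^{3/2}$ measurements. Global landscape results are known for smooth or smoothed losses \cite{SQW,CHLW}. We know of no earlier recovery guarantee for ADMM on (\ref{PR}) without a special initialization.

Section 2 collects preliminaries. Section 3 proves the period-two theorems and their sharpness, Section 4 treats phase retrieval, and Section 5 concludes.

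\section{Preliminaries}

We write $\|x\|_G^2=x\tr Gx$ for symmetric $G$, $\Ran A$ for the range of $A$, and $\triangle x_k=x_k-x_{k-1}$. The number $\sigma_A$ is defined like $\sigma_B$. The orthogonal projection onto $\Ran A$ is $P$, and $P^\perp=I-P$, $R=P-P^\perp$. The limiting subdifferential \cite{RW} is denoted by $\partial$. A sequence $\{w_k\}$ is \emph{asymptotically two-periodic} if $w_{k+2}-w_k\to0$.

Suppose that $B$ has full row rank and that $g$ is bounded below, so that $h$ is finite. Put
\[
\hat h(z)=\min_u\Big\{h(u)+\frac\beta2\|u-z\|^2\Big\},\qquad t=\frac{L}{L+\beta},
\]
and let $\Prox(z)$ be the set of minimizers.

\begin{lemma}\label{Lenv}
The function $h-\frac L2\|\cdot\|^2$ is concave. If $u\in\Prox(z)$ and $p=\beta(z-u)$, then $h$ is differentiable at $u$ with gradient $p$, and
\begin{equation}\label{env}
\hat h(z+D)\le\hat h(z)+\langle p,D\rangle+\frac{\beta t}{2}\|D\|^2\quad\text{for all }D.
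\end{equation}
Moreover, $p\in\conv\partial\hat h(z)$.
\end{lemma}
\begin{proof}
We have $h(u)=\inf_{w\in\ker B}g(B^\dagger(b-u)+w)$ and $\|B^\dagger\|^2=1/\sigma_B$. So $h-\frac L2\|\cdot\|^2$ is an infimum of concave functions. In particular $h$ is continuous, and $\Prox$ has nonempty values and a closed graph. Optimality of $u$ and concavity give a vector $q$ with
\[
\langle p,\xi\rangle-\tfrac\beta2\|\xi\|^2\le h(u+\xi)-h(u)\le\langle q,\xi\rangle+\tfrac L2\|\xi\|^2\quad\text{for all }\xi.
\]
Hence $q=p=\nabla h(u)$. Testing $\hat h(z+D)$ with $u+(1-t)D$ and using $L(1-t)^2+\beta t^2=\beta t$ gives (\ref{env}). Thus $\hat h-\frac{\beta t}2\|\cdot\|^2$ is concave, with supergradient $p-\beta tz$ at $z$. The superdifferential of a finite concave function is its Clarke subdifferential, which gives the last claim.
\end{proof}

The limits of Algorithm \ref{alg} will be described by the \emph{doubled problem}
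\begin{equation}\label{D}
\min\Big\{f(x)+\frac{h(u)+h(u')}2+\frac{\beta(2-\rho)}{16}\|u-u'\|^2\ \Big|\ Ax=\frac{u+u'}2\Big\}.
\end{equation}

\begin{definition}\label{def}
Let $h$ be differentiable at $u,u'$ with gradients $p,p'$. The residuals of $(x,u,u')$ are
\[
R_1=\Big\|Ax-\frac{u+u'}2\Big\|,\quad
R_2=\dist\Big(-A\tr\frac{p+p'}2,\partial f(x)\Big),\quad
R_3=\Big\|p-p'+\frac{\beta(2-\rho)}2(u-u')\Big\|.
\]
The triple is a stationary point of (\ref{D}) if all three vanish.
\end{definition}

The next lemma is a version of the usual finite-length argument; compare \cite{ABS}.

\begin{lemma}\label{LKL}
Let $F$ be lower semicontinuous and semialgebraic, and let $\{w_k\}$ and $\{F(w_k)\}$ be bounded. Suppose that, for some $\zeta,C>0$ and $\ell_k\ge0$,
\[
F(w_k)-F(w_{k+1})\ge\zeta\ell_k^2,\qquad\dist(0,\conv\partial F(w_k))\le C(\ell_k+\ell_{k+1}).
\]
Then $\sum_k\ell_k<\infty$.
\end{lemma}
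\begin{proof}
We have $F(w_k)\downarrow F_*$ and $\ell_k\to0$. If $F_*$ is attained, then $\ell_k=0$ eventually. Otherwise we use the \L ojasiewicz inequality for Clarke subgradients of semialgebraic functions on bounded sets \cite{BDLS}. It gives $\theta\in[0,1)$ and $C'$ such that
$(F(w_k)-F_*)^\theta\le C'\dist(0,\conv\partial F(w_k))$ for large $k$. With $\varphi_k=(F(w_k)-F_*)^{1-\theta}$, concavity yields
$\ell_k^2\le C''(\varphi_k-\varphi_{k+1})(\ell_k+\ell_{k+1})$. Hence
$\ell_k\le\frac14(\ell_k+\ell_{k+1})+C''(\varphi_k-\varphi_{k+1})$, and summation finishes the proof.
\end{proof}

We also need the cone argument behind the stable manifold approach to saddle avoidance \cite{Lee}. We state it for a backward map that need not be invertible.

\begin{lemma}\label{Lcone}
Let $S$ be $C^1$ near a fixed point $z$, and let $DS(z)$ have an eigenvalue of modulus less than one. Then $z$ has a neighborhood $V$ such that the initial terms of all sequences $\{w_j\}_{j\ge0}\subset V$ with $S(w_{j+1})=w_j$ form a Lebesgue null set.
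\end{lemma}
\begin{proof}
Split the space into the invariant subspaces $E_1\ne\{0\}$ and $E_2$ belonging to the eigenvalues of modulus $<1$ and $\ge1$. There are norms on them and numbers $0<\mu_1<\mu<\mu_2<1$ such that $DS(z)$ stretches by at most $\mu_1$ on $E_1$ and by at least $\mu_2$ on $E_2$. Let $(\xi_j^1,\xi_j^2)$ be the difference of two such sequences. On a small ball $V$, the map $S-DS(z)$ has an arbitrarily small Lipschitz constant, so
\[
|\xi_j^1|-|\xi_j^2|\le\mu\big(|\xi_{j+1}^1|-|\xi_{j+1}^2|\big).
\]
Iterating and using boundedness gives $|\xi_0^1|\le|\xi_0^2|$. The initial terms therefore lie on a Lipschitz graph over the proper subspace $E_2$.
\end{proof}

\section{Theoretical Results}

We make the following assumptions.
\begin{itemize}
\item (\textbf{A1}) $B\ne0$ and $\Ran B\supset\{b\}\cup\Ran A$.
\item (\textbf{A2}) $g-\frac{L_g}2\|\cdot\|^2$ is finite and concave.
\item (\textbf{A3}) $f$ is proper and lower semicontinuous, and $f$ and $g$ are bounded below.
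\end{itemize}
They hold for all problems admitted in \cite{BLGJ}. By (A1), the component of the multiplier orthogonal to $\Ran B$ never changes and affects no subproblem. We may therefore replace $\R^l$ by $\Ran B$ and assume that $B$ has full row rank.

Put $v_k=Ax_k$ and $u_k=b-By_k$. For $k\ge1$, put
\[
z_k=v_k-\lambda_{k-\frac12}/\beta,\qquad p_k=\beta(z_k-u_k),\qquad D_k=z_{k+2}-z_k.
\]
Completing squares shows that $u_k\in\Prox(z_k)$, and that $x_{k+1}$ minimizes
\begin{equation}\label{xsub}
f(x)+\frac\beta2\|Ax-\omega_k\|^2+\frac12\|x-x_k\|_G^2,\qquad
\omega_k:=u_k+\frac{\lambda_k}\beta=(1+s)u_k+(1-s)v_k-z_k.
\end{equation}
Adding two consecutive multiplier updates gives
\begin{equation}\label{rec}
z_{k+1}-z_k=\rho(v_{k+1}-u_k)+(1-s)\triangle v_{k+1}.
\end{equation}
Our conclusions concern $By_k$ rather than $y_k$, since a subproblem need not determine the component of $y_k$ in $\ker B$.

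\begin{example}\label{ex}\rm
Let $f(x)=2|x|$ on $\R$, $g(y)=\sin y^{(1)}\sin y^{(2)}$ on $\R^2$, $A=1$, $B=(-1,0)$ and $b=0$. This problem satisfies the hypotheses of \cite{BLGJ} with $L_g=\sigma_B=1$, and $h(u)=-|\sin u|$.

Let $u\in\Prox(z)$. By symmetry we may take $z,u\ge0$. The kink excludes $u=0$, and if $u<\pi/3$, then $\beta u=\beta z+\cos u\ge1/2$. Thus $|u_k|\ge\min\{\pi/3,1/(2\beta)\}$ for all $k\ge1$.

Take $s=1$ and suppose that $\|\triangle x_k\|_G$, $\triangle y_k$ and $\triangle\lambda_k$ tend to zero, as asserted in \cite[Theorem 3.1]{BLGJ}. Since $\triangle\lambda_{k+1}=\beta\triangle u_{k+1}-\beta\rho(x_{k+1}-u_k)$, we get $x_{k+1}-u_k\to0$. So $x_{k+1}\ne0$ for large $k$, and optimality of $x_{k+1}$ gives $|\lambda_k|\to2$, with or without bounded extrapolation of the proximal center. But $|\lambda_k|=|\partial_1g(y_k)|\le1$. The assertion thus fails for every penalty, every $\rho>0$, every $G$ and every starting point.
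\end{example}

The positive results use the constant
\[
\delta=1-\frac1\rho-t,
\]
which is positive exactly when $\rho>1+L/\beta$. They also use the following energy, which is symmetric in $z$ and $z'$:
\[
\mathcal E(v;z,z')=\hat h(z)+\hat h(z')-\beta\Big\|\frac{z+z'}2-v\Big\|^2+\beta\Big(\frac2\rho-1\Big)\Big\|\frac{z-z'}2\Big\|^2.
\]

\begin{lemma}\label{Lkey}
If $u\in\Prox(z)$, then for all $v,z',D$,
\[
\mathcal E(v;z+D,z')\le\mathcal E(v;z,z')+\beta\Big\langle v-u-\frac{z'-z}\rho,D\Big\rangle-\frac{\beta\delta}2\|D\|^2.
\]
\end{lemma}
\begin{proof}
As a function of $z$, the quadratic part of $\mathcal E$ has gradient $\beta(v-z-(z'-z)/\rho)$ and Hessian $-\beta(1-1/\rho)I$. Add its exact expansion to (\ref{env}).
\end{proof}

\begin{theorem}\label{T1}
Assume (A1)--(A3), $r-s=2$, $1+L/\beta<\rho<2$, and
\begin{equation}\label{G}
G\succ\beta\Big(\frac\rho2+\frac{(4-\rho)^2}{8\rho^2\delta}\Big)A\tr A.
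\end{equation}
Then every run of Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[(i)] The sequences $\triangle x_k$, $B(y_{k+2}-y_k)$ and $\lambda_{k+2}-\lambda_k$ are square summable.
\item[(ii)] The residuals of $(x_{k+1},u_k,u_{k+1})$ are square summable. In particular, the least value of $R_1^2+R_2^2+R_3^2$ over the first $k$ iterations is $\mathcal O(1/k)$.
\item[(iii)] If $f$ is coercive and $f,g$ are semialgebraic, then $(x_k,u_{2k},u_{2k+1})$ converges to a stationary point of (\ref{D}).
\end{itemize}
\end{theorem}
\begin{proof}
Here $r=1+\rho/2$ and $s=\rho/2-1$. Put
\[
\kappa=\frac{1-s}\rho=\frac{4-\rho}{2\rho},\qquad G'=G-\frac{\beta\rho}2A\tr A,\qquad\bar z_k=\frac{z_k+z_{k+1}}2.
\]
Condition (\ref{G}) says exactly that the quadratic form
\[
\mathcal Q(\xi,D)=\|\xi\|_{G'}^2+\beta\kappa\langle A\xi,D\rangle+\frac{\beta\delta}2\|D\|^2
\]
is positive definite. For $k\ge1$, define
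\[
F_k=2f(x_{k+1})+\mathcal E(v_{k+1};z_k,z_{k+1})+\|\triangle x_{k+1}\|_{G'}^2.
\]

(\textbf{Step 1}) Eliminating $u_k$ from (\ref{xsub}) by (\ref{rec}) gives
\begin{equation}\label{om}
\omega_k=2v_k-\bar z_k+\frac{1+r}2\triangle v_{k+1}.
\end{equation}
This is where $r-s=2$ is used: $z_k$ and $z_{k+1}$ enter only through their mean. Comparing $x_{k+1}$ with $x_k$ in (\ref{xsub}), we obtain
\[
2f(x_{k+1})-2f(x_k)\le-2\beta\langle\bar z_k-v_k,\triangle v_{k+1}\rangle+\beta r\|\triangle v_{k+1}\|^2-\|\triangle x_{k+1}\|_G^2.
\]
Also,
\[
\mathcal E(v_{k+1};z_k,z_{k+1})-\mathcal E(v_k;z_k,z_{k+1})=2\beta\langle\bar z_k-v_k,\triangle v_{k+1}\rangle-\beta\|\triangle v_{k+1}\|^2.
\]
Since $r-1=\rho/2$, adding these relations yields
\begin{equation}\label{s1}
F_k\le2f(x_k)+\mathcal E(v_k;z_k,z_{k+1}).
\end{equation}

(\textbf{Step 2}) By (\ref{rec}), $v_{k+1}-u_k-(z_{k+1}-z_k)/\rho=-\kappa\triangle v_{k+1}$. So Lemma \ref{Lkey} gives, for every $D$,
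\begin{equation}\label{s2}
F_k\ge2f(x_{k+1})+\mathcal E(v_{k+1};z_k+D,z_{k+1})+\mathcal Q(\triangle x_{k+1},D).
\end{equation}
Take $D=D_k$, and use the symmetry of $\mathcal E$ and (\ref{s1}) at index $k+1$. For some $\zeta>0$, this gives
\begin{equation}\label{dec}
F_k-F_{k+1}\ge\zeta\ell_k^2,\qquad\ell_k:=\|\triangle x_{k+1}\|+\|D_k\|.
\end{equation}
Taking instead $z_k+D=2v_{k+1}-z_{k+1}$ in (\ref{s2}) gives
\begin{equation}\label{low}
F_k\ge2f(x_{k+1})+2\inf g+\beta(2/\rho-1)\|z_{k+1}-v_{k+1}\|^2.
\end{equation}
Hence $\sum\ell_k^2<\infty$. By (\ref{xsub}) and (\ref{rec}), $u_k$ and $\lambda_k$ are fixed linear functions of $(v_k,v_{k+1},z_k,z_{k+1})$. This proves (i).

(\textbf{Step 3}) Write $\approx$ for equality up to a constant multiple of $\ell_k+\ell_{k+1}$. Equation (\ref{rec}) at $k$ and $k+1$ gives
\begin{equation}\label{ap1}
u_k\approx v_{k+1}-\frac{z_{k+1}-z_k}\rho,\qquad u_{k+1}\approx v_{k+1}+\frac{z_{k+1}-z_k}\rho.
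\end{equation}
By Lemma \ref{Lenv}, $\nabla h(u_k)=p_k=\beta(z_k-u_k)$. The sum and the difference of the relations (\ref{ap1}) thus give $R_1\approx0$ and $R_3\approx0$. By (\ref{xsub}) and (\ref{om}), there is $\xi_{k+1}\in\partial f(x_{k+1})$ with
\begin{equation}\label{ap2}
\xi_{k+1}\approx-\beta A\tr(\bar z_k-v_{k+1})\approx-A\tr(p_k+p_{k+1})/2.
\end{equation}
So $R_2\approx0$, and (ii) follows.

(\textbf{Step 4}) Under the hypotheses of (iii), (\ref{dec}) and (\ref{low}) bound $x_k$ and $z_k$. We have $F_k=F(x_{k+1},x_k,z_k,z_{k+1})$, where $F(x,x^-,z,z')$ is the separable sum $2f(x)+\hat h(z)+\hat h(z')$ plus a quadratic. This function is semialgebraic. The vectors $2\xi_{k+1}$, $p_k$ and $p_{k+1}$ provide an element of $\conv\partial F$ at this point, and that element is $\approx0$ by (\ref{ap1}) and (\ref{ap2}). Lemma \ref{LKL} gives $\sum\ell_k<\infty$.

Therefore $x_k$ tends to some $x_*$, and $z_k,u_k,p_k$ converge along even and along odd indices. Comparing $x_{k+1}$ with $x_*$ in (\ref{xsub}) and using lower semicontinuity shows $f(x_k)\to f(x_*)$. We can now pass to the limit in $u_k\in\Prox(z_k)$, (\ref{ap1}) and (\ref{ap2}).
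\end{proof}

\begin{remark}\rm
At a stationary point of (\ref{D}), both $u$ and $u'$ lie at distance $\|p-p'\|/(\beta(2-\rho))$ from $Ax$. If $h+\frac\mu2\|\cdot\|^2$ is convex for some $\mu<\beta(2-\rho)/2$, then $R_3=0$ forces $u=u'$. The conditions then reduce to ordinary stationarity, $0\in\partial f(x)+A\tr\nabla h(Ax)$. In general, period two cannot be replaced by period one. For instance, if $h=\frac L2\dist(\cdot,\{\pm1\})^2$ and $f$ is the indicator of $\{0\}$, then $|u_k-v_k|\ge t$ for all $k\ge1$, whatever the stepsizes.
\end{remark}

For quadratic $f$, neither a negative stepsize nor a proximal term is needed.

\begin{theorem}\label{T2}
Assume (A1)--(A3) and $A\ne0$. Let $f$ be a convex quadratic whose Hessian $Q$ satisfies $\|Q\|/\sigma_A<\beta$. Let $s=1$, $G=0$ and $1+L/\beta<\rho<2$. For any run, put $w_k=(Ax_k,By_k,\lambda_k)$.
\begin{itemize}
\item[(i)] The sequence $w_{k+2}-w_k$ is square summable. So are the residuals $R_1,R_2$ of $\big(\frac12(x_{k+1}+x_{k+2}),u_k,u_{k+1}\big)$.
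\item[(ii)] If $g$ is semialgebraic and $f$ or $g$ is coercive, then $(w_k,z_k)$ converges along even and along odd indices.
\end{itemize}
\end{theorem}
\begin{proof}
After translating $x$ and dropping a constant, $f(x)=\frac12x\tr Qx$. The function $v\mapsto\min\{f(x)\mid Ax=v\}$ is a quadratic form on $\Ran A$. As in Lemma \ref{Lenv}, its Hessian eigenvalues $\mu$ lie in $[0,\|Q\|/\sigma_A]$. So (\ref{xsub}) gives $2v_{k+1}-\omega_k=\Theta\omega_k$, where the symmetric matrix $\Theta$ equals $-I$ on $(\Ran A)^\perp$ and has eigenvalues $\frac{\beta-\mu}{\beta+\mu}\in(0,1]$ on $\Ran A$.

Here $\omega_k=2u_k-z_k=z_k-2p_k/\beta$, and (\ref{rec}) reads $z_{k+1}-z_k=\frac\rho2(\Theta\omega_k-z_k)$. Solving for $p_k$, we get
\begin{equation}\label{pq}
p_k=\beta(M_1z_k-M_2z_{k+1}),\qquad M_1=\frac12I+\Big(\frac1\rho-\frac12\Big)\Theta^{-1},\quad M_2=\frac1\rho\Theta^{-1}.
\end{equation}
On $(\Ran A)^\perp$ we have $M_1=(1-1/\rho)I$, and on $\Ran A$ we have $M_1\succeq\frac12I$. Thus $M_1-tI\succeq\delta I$. Define the symmetric function
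\[
F(z,z')=\hat h(z)+\hat h(z')-\frac\beta2\big(\|z\|_{M_1}^2+\|z'\|_{M_1}^2\big)+\beta\langle z,M_2z'\rangle,
\]
and let $F_k=F(z_k,z_{k+1})$. By (\ref{env}) and (\ref{pq}),
\[
F(z_k+D,z_{k+1})\le F_k-\frac{\beta\delta}2\|D\|^2\quad\text{for all }D.
\]
The choices $D=D_k$ and $z_k+D=Rz_{k+1}$ give, respectively,
\begin{equation}\label{dq}
F_k-F_{k+1}\ge\frac{\beta\delta}2\|D_k\|^2,\qquad F_k\ge\inf g+\hat h(z_{k+1})+\beta\|z_{k+1}\|_\Gamma^2.
\end{equation}
Here $\Gamma=RM_2-M_1$ equals $(2/\rho-1)I$ on $(\Ran A)^\perp$ and $\frac12(\Theta^{-1}-I)$ on $\Ran A$. So $\Gamma\succeq0$, and $D_k$ is square summable. The vectors $p_k=-\lambda_k$, $u_k$ and $v_{k+1}$ are linear in $(z_k,z_{k+1})$, which proves the first claim of (i). For the second, average over two consecutive indices the identities
\[
v_{k+1}-u_k=\frac{z_{k+1}-z_k}\rho,\qquad\nabla f(x_{k+1})+A\tr p_k=-\frac\beta\rho A\tr(z_{k+1}-z_k).
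\]

If $g$ is coercive, so is $\hat h$. If $f$ is coercive, then $\Gamma\succ0$. In both cases (\ref{dq}) bounds $z_k$. By (\ref{pq}) and Lemma \ref{Lenv}, $(0,-\beta M_2D_k)\in\conv\partial F(z_k,z_{k+1})$. Lemma \ref{LKL} gives $\sum\|D_k\|<\infty$, which proves (ii).
\end{proof}

The stepsize conditions of both theorems are necessary, and the quadratic hypothesis in Theorem \ref{T2} cannot simply be dropped. Call a periodic run \emph{attracting} if all runs that start sufficiently near it approach it.

\begin{theorem}\label{T3}
Fix $L,\beta>0$ and $r,s$ with $0<\rho<2$. The following occur for problems with $B=-I$, $b=0$ and $g=\frac L2\dist(\cdot,\mathcal C)^2$, where $\mathcal C$ is a finite set.
\begin{itemize}
\item[(i)] Suppose that (\ref{line}) fails. For every $G=\sigma I$ with $\sigma\ge0$, there is an attracting periodic run with nonconstant $x_k$, where $A=I$ and $f$ is the indicator of a finite set.
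\item[(ii)] Let $s=1$, $G=0$ and $\rho\le1+L/\beta$. For every odd $N\ge3$, there is a run of least period $N$ with $f=0$ and $A\ne0$. It is attracting if $\rho<1+L/\beta$.
\item[(iii)] Let $s=1$ and $G=0$. For every $N\ge2$, there is an attracting run of least period $N$, where $A=I$ and $f$ is the indicator of a finite set.
\end{itemize}
\end{theorem}
\begin{proof}
Here $u_k=(1-t)z_k+tc_k$, where $c_k$ is a point of $\mathcal C$ nearest to $z_k$. So (\ref{rec}) becomes
\begin{equation}\label{rc}
z_{k+1}=az_k-\rho tc_k+(1+r)v_{k+1}+(s-1)v_k,\qquad a:=1-\rho(1-t)\in(-1,1).
\end{equation}
Note that $a\ge0$ if and only if $\rho\le1+L/\beta$.

Identify $\R^2$ with $\C$, and let $\eta$ be a primitive $N$th root of unity. Let $\mathcal C=\{\eta^k\}$, and let $f$ be the indicator of $\{\eta^kv\}$. We seek a run with $(c_k,v_k,z_k,u_k,\omega_k)=\eta^k(1,v,z,u,\omega)$. Equation (\ref{rc}) means
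\[
z=\frac{\rho t-((1+r)\eta+s-1)v}{a-\eta}.
\]
These sequences define a run, with unique minimizers in both subproblems, provided
\begin{equation}\label{arg}
|\arg z|<\frac\pi N,\qquad\Big|\arg\frac{\eta v}{\beta\omega+\sigma v}\Big|<\frac\pi N.
\end{equation}
Such a run is attracting. Indeed, nearby runs select the same $c_k$ and $v_k$, and their deviation in $z_k$ is multiplied by $a$ at each step. At $v=0$, the values of $z$ and $\omega$ are
\[
z^0=\frac{\rho t}{a-\eta},\qquad\omega^0=\Big(\frac{(1+s)(1-\eta)}\rho-1\Big)z^0.
\]

(i) If $r-s\ne2$, take $\eta=-1$. Then $z^0>0$ and $\omega^0=(2+s-r)z^0/\rho\ne0$. If $r-s=2$ and $a>0$, take $\eta=e^{2\pi\ii/3}$. Then $|\arg z^0|<\pi/3$ and $\omega^0=-(1+\eta)z^0/2\ne0$. In both cases $v=\epsilon\omega^0/\eta$ satisfies (\ref{arg}) for small $\epsilon>0$.

If $r-s=2$ and $a=0$, take again $\eta=e^{2\pi\ii/3}$. Then $\arg\omega^0=-\pi/3$ and $z=\rho te^{\ii\pi/3}+\mu v$, where $\mu=1+r+(1-s)e^{\ii\pi/3}$ has argument $\psi\in(0,\pi/3)$. Put $v=\epsilon e^{\ii(4\pi/3-\psi/2)}$. Then
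\[
z=e^{\ii\pi/3}\big(\rho t-\epsilon|\mu|e^{\ii\psi/2}\big),\qquad\arg(\eta v/\omega^0)=\pi/3-\psi/2,
\]
so (\ref{arg}) holds for small $\epsilon>0$.

(ii) Work in $\C\times\R$ with $f=0$, $Ax=(0,x)$, $\mathcal C=\{(\eta^k,0)\}$ and $\eta=-e^{-\ii\pi/N}$. This is a primitive $N$th root of unity because $N$ is odd. The first component of $v_k$ vanishes. Since $a\ge0$, we have $|\arg z^0|\le\pi/N$, strictly if $a>0$. So $z_k=(\eta^kz^0,0)$ gives the required run. When $a>0$, small deviations in the two components are multiplied at each step by $a$ and by $1-\rho t\in(-1,1)$.

(iii) Take $z=\epsilon$, $u=t+(1-t)\epsilon$ and $\eta v=u+(\eta-1)\epsilon/\rho$, so that (\ref{rec}) holds. As $\epsilon\downarrow0$, we have $\eta v\to t$ and $\omega\to2t$. Hence (\ref{arg}) holds for small $\epsilon>0$.
\end{proof}

\begin{remark}\rm
The periodic runs above that have unique nearest points also occur with a smooth $g$ and a rank-deficient $B$. Choose a smooth compactly supported $\chi_0$ with $\chi_0(c_k)=0$ and $\nabla\chi_0(c_k)=\beta t(z_k-c_k)$. Choose a smooth $\chi_1$ that equals $\dist(\cdot,\mathcal C)^2$ near $\mathcal C$, is positive off $\mathcal C$, and is constant near infinity. For $\chi=\chi_0+T\chi_1$ with $T$ large, $c_k$ minimizes $\chi+\frac{\beta t}2\|\cdot-z_k\|^2$. Thus
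\[
g(y^{(1)},y^{(2)})=\tfrac L2\|y^{(1)}-\epsilon y^{(2)}\|^2+\chi(\epsilon y^{(2)}),\qquad B=(-I,0),
\]
admits the same sequence $(x_k,u_k,\lambda_k)$, and $\nabla g$ is $(L+O(\epsilon^2))$-Lipschitz. Apart from the boundary case $\rho=1+L/\beta$, the stepsize conditions are therefore necessary within the smooth problem class of \cite{BLGJ} as well.
\end{remark}

\section{Application in Signal Processing}

We now apply the relaxed ADMM to (\ref{PR}), viewing complex spaces as real Euclidean spaces. Here $f=0$, $u_k=y_k$, $L=1$, and $g=\frac12\dist(\cdot,\mathcal C)^2$ for the torus $\mathcal C=\{c\in\C^l\mid|c|=d\}$. A quotient with denominator or numerator $d_j=0$ is read as zero.

\begin{theorem}\label{T4}
There are absolute constants $C_0,c_0>0$ with the following property. Let $A\in\C^{l\times m}$ have independent standard complex Gaussian entries, with $l\ge C_0m$. With probability at least $1-2e^{-c_0l}$, the following holds for every $x_\natural\ne0$ and all parameters
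\[
s=1,\qquad G=0,\qquad1<\rho<2,\qquad\beta\ge\frac{C_0}{\min\{\rho-1,2-\rho\}}.
\]
For every $\lambda_0$ and Lebesgue almost every $y_0\in\C^l$, every run of Algorithm \ref{alg} on (\ref{PR}) with $d=|Ax_\natural|$ satisfies $x_k\to e^{\ii\phi}x_\natural$ for some $\phi\in\R$.
\end{theorem}

Theorem \ref{T2} reduces the proof to a study of orbits of period at most two. We show that each of them is either a solution or attracts only a null set.

Put $\nu=\rho t\le2/\beta$. For any prescribed absolute $\epsilon\in(0,1)$, a large $C_0$ ensures
\begin{equation}\label{nu}
\nu\le\epsilon\min\{\rho-1,2-\rho\}.
\end{equation}
In particular $\rho\delta=\rho-1-\nu>0$. As before, $u_k=(1-t)z_k+tc_k$ with $c_k\in\mathcal C$ nearest to $z_k$. Since $v_{k+1}=P(2u_k-z_k)$, equation (\ref{rec}) becomes
\begin{equation}\label{it}
Rz_{k+1}=Wz_k+\nu c_k,\qquad W:=(1-\nu)P+(\rho-1-\nu)P^\perp\succeq\rho\delta I.
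\end{equation}
A \emph{cycle} is a quadruple $(z,c,z',c')$ in which $c,c'$ are points of $\mathcal C$ nearest to $z,z'$, and
\[
Rz'=Wz+\nu c,\qquad Rz=Wz'+\nu c'.
\]
It is a \emph{solution cycle} if all four vectors equal $e^{\ii\phi}Ax_\natural$ for some $\phi$.

Let $W_2$ denote the quadratic Wasserstein distance. Call $A$ \emph{$\epsilon$-regular} if, for every $X\in\C^{m\times2}$ with columns of norm at most $2$, the empirical law of the rows of $AX$ is within $W_2$-distance $\epsilon$ of the law of $\mathbf aX$, where $\mathbf a$ is a standard complex Gaussian row. The next fact is of a type familiar from projection pursuit \cite{BKN}.

\begin{lemma}\label{Lreg}
For each $\epsilon>0$ there are $C_0,c_0>0$ such that, if $l\ge C_0m$, the Gaussian matrix $A$ is $\epsilon$-regular with probability at least $1-2e^{-c_0l}$.
\end{lemma}
\begin{proof}
Let $\mathcal W(A,X)$ be the distance in question. It is $(3/\sqrt l)$-Lipschitz in $A$ for the Frobenius norm. The matrix $AX$ has the law of $Z(X^*X)^{1/2}$, with $Z$ an $l\times2$ standard Gaussian matrix. Hence $\E\mathcal W(A,X)\to0$ as $l\to\infty$, uniformly in $m$ and $X$. For large $l$, Gaussian concentration gives $\mathbb P(\mathcal W(A,X)>\epsilon/2)\le e^{-c_1l}$, with $c_1=c_1(\epsilon)>0$.

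Outside an event of exponentially small probability, $\|A\|\le4\sqrt l$, and then $\mathcal W$ is $5$-Lipschitz in $X$. A union bound over an $(\epsilon/10)$-net of size at most $(1+60/\epsilon)^{4m}$ finishes the proof.
\end{proof}

Let $\zeta_1,\zeta_2$ be independent standard complex Gaussians. Since $\E|\zeta_2|^3\,\E|\zeta_1|^{-1}=3\pi/4$, monotone convergence lets us fix $K\ge3$ with
\begin{equation}\label{K}
\E\Big[\min\Big\{K,\frac{4|\zeta_2|}{\pi|\zeta_1|}\Big\}|\zeta_2|^2\Big]>\frac52.
\end{equation}

\begin{lemma}\label{Lland}
For all sufficiently small absolute $\epsilon>0$, the following holds. If $A$ is $\epsilon$-regular, $x_\natural\ne0$ and (\ref{nu}) holds, then every cycle that is not a solution cycle satisfies
\begin{equation}\label{curv}
\sum_{j=1}^l\min\Big\{K,\frac{d_j}{|z_j|}\Big\}d_j^2\ge\frac52\|d\|^2,
\end{equation}
and likewise with $z'$ in place of $z$. Here subscripts $j$ denote coordinates.
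\end{lemma}
\begin{proof}
(\textbf{Step 1}) Let $\bar z=(z+z')/2$ and $\tilde z=(z-z')/2$, and define $\bar c,\tilde c$ similarly. The cycle equations give
\[
\bar z=P\bar c-\frac\nu{\rho-\nu}P^\perp\bar c,\qquad\tilde z=-\frac\nu{2-\nu}P\tilde c+\frac\nu{2-\rho+\nu}P^\perp\tilde c.
\]
Write $w=P\bar c=Ax$ and $|\cdot|_l=\|\cdot\|/\sqrt l$. By (\ref{nu}), for every $y\in\Ran A$,
\begin{equation}\label{near}
\max\{|z-w|_l,|z'-w|_l\}\le\epsilon\big(|P^\perp\bar c|_l+|\tilde c|_l\big)\le\epsilon\big(|c-y|_l+|c'-y|_l\big).
\end{equation}

Suppose the lemma is false. Then there is a sequence of instances, of varying dimensions, with $\epsilon\to0$ and with non-solution cycles violating (\ref{curv}). Scale and rotate so that $\|x_\natural\|=1$ and $x_\natural^*x\ge0$, and put $y=Ax_\natural$. Regularity gives $\big||A\xi|_l-\|\xi\|\big|\le\epsilon\|\xi\|$ for all $\xi$. As $|w|_l\le|d|_l$, we have $\|x\|\le2$ eventually.

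Along a subsequence, $\|x\|\to\gamma$, and the empirical law of $(y_j,w_j)$ converges in $W_2$ to that of $(Y,\gamma\zeta_1)$, where
\[
Y=\zeta_1\cos\theta+\zeta_2\sin\theta,\qquad\theta\in[0,\pi/2].
\]
By (\ref{near}), the empirical laws of $(y_j,w_j,z_j)$ and $(y_j,w_j,z_j')$ converge in $W_2$ to that of $(Y,\gamma\zeta_1,\gamma\zeta_1)$. Consequently, empirical averages converge for every Borel function of at most quadratic growth that is almost surely continuous under the limit law.

If $\gamma=0$, the left side of (\ref{curv}) divided by $\|d\|^2$ tends to $K\ge3$, a contradiction.

(\textbf{Step 2}) Let $\gamma>0$. We have $c_j=|y_j|z_j/|z_j|$ whenever $z_j\ne0$. The other coordinates contribute nothing in the limit, and the same holds for $c'$. The vector $\bar c-w$ is orthogonal to both $w$ and $y-(\cos\theta/\gamma)w$. Passing to the limit in these two relations gives
\[
\gamma=\E|Y||\zeta_1|,\qquad\sin\theta\ \E\Big[\big||\zeta_1|\cos\theta+\zeta_3\sin\theta\big|\operatorname{Re}\zeta_3\Big]=0,
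\]
where $\zeta_3=\zeta_2\overline{\zeta_1}/|\zeta_1|$ is standard Gaussian and independent of $\zeta_1$. For $0<\theta<\pi/2$ the last expectation is positive, as one sees by pairing $\zeta_3$ with $-\overline{\zeta_3}$. So $\theta\in\{0,\pi/2\}$.

If $\theta=\pi/2$, then $\gamma=(\E|\zeta_1|)^2=\pi/4$. By (\ref{K}), inequality (\ref{curv}) then holds eventually, a contradiction.

(\textbf{Step 3}) Thus $\theta=0$ and $\gamma=1$, so $\|x-x_\natural\|\to0$. Put $\xi=w-y$ and $\xi_j^\perp=\operatorname{Im}(\xi_j\overline{y_j})/d_j$. We claim that
\begin{equation}\label{pt}
|c_j-y_j|\le\tfrac{10}9|\xi_j^\perp|+2|\xi_j|\mathbf 1_{\{|\xi_j|>d_j/20\}}+4|z_j-w_j|.
\end{equation}
This is trivial if $d_j=0$. Always $|c_j-y_j|\le2|z_j-y_j|\le2|\xi_j|+2|z_j-w_j|$, which suffices if $|\xi_j|$ or $|z_j-w_j|$ exceeds $d_j/20$. Otherwise $|z_j-y_j|\le d_j/10$, and the angle $\psi$ between $z_j$ and $y_j$ satisfies
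\[
|c_j-y_j|\le d_j|\tan\psi|\le\tfrac{10}9\big(|\xi_j^\perp|+|z_j-w_j|\big).
\]

After passing to a further subsequence, we have
\begin{equation}\label{con}
|c-y|_l\le0.8|\xi|_l+4|z-w|_l.
\end{equation}
If $x=x_\natural$ infinitely often, this is immediate from (\ref{pt}). Otherwise, apply regularity to the unit vectors $x_\natural$ and $(x-x_\natural)/\|x-x_\natural\|$, whose inner product is real. Along a subsequence the limit law is that of $(\zeta_1,\Xi)$, where $\Xi=\alpha\zeta_1+\sqrt{1-\alpha^2}\,\zeta_2$ with $\alpha$ real. Hence
\[
|\xi^\perp|_l^2/|\xi|_l^2\to(1-\alpha^2)/2\le1/2.
\]
For each $T>1$, the squared norm of the indicator term in (\ref{pt}), divided by $|\xi|_l^2$, has upper limit at most $4\E\big[|\Xi|^2\mathbf 1_{\{|\Xi|>T|\zeta_1|\}}\big]$. It therefore tends to zero. Since $10/(9\sqrt2)<0.8$, (\ref{con}) follows. The same bound holds for $c'$ and $z'$.

Let $M=\max\{|c-y|_l,|c'-y|_l\}$. Then $|\xi|_l=|P(\bar c-y)|_l\le M$. So (\ref{near}) and (\ref{con}) give $M\le(0.8+8\epsilon)M$, and $M=0$ eventually. By (\ref{near}) the cycle is then a solution cycle, a contradiction.
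\end{proof}

\noindent{\bf Proof of Theorem \ref{T4} }
Fix $\epsilon$ small enough for Lemma \ref{Lland} and such that $\epsilon K/(1-\epsilon)\le1/10$. Choose $C_0$ large enough for (\ref{nu}) and Lemma \ref{Lreg}, and let $A$ be $\epsilon$-regular. In particular, $A$ is injective.

(\textbf{Step 1}) The iteration (\ref{it}) is discontinuous where a coordinate vanishes. We show that it can nevertheless be run backward smoothly. Define
\[
\mathsf c(u)=(d_ju_j/|u_j|)_j,\qquad\Sigma(u)=\frac{u-t\,\mathsf c(u)}{1-t},\qquad\Phi(u)=W\Sigma(u)+\nu\,\mathsf c(u).
\]
These maps are smooth near the closed set $\{u\mid|u_j|\ge td_j\text{ for all }j\}$, which contains every iterate $u_k$ with $k\ge1$. Along a run, $c_k=\mathsf c(u_k)$, $z_k=\Sigma(u_k)$ and $Rz_{k+1}=\Phi(u_k)$.

The derivative $D\mathsf c(u)$ is block diagonal. Its $j$th block is $d_j/|u_j|$ times the projection of $\C$ onto the line $\ii u_j\R$. On the above set, $D\mathsf c$ and $D\Sigma$ are commuting positive semidefinite matrices with $(1-t)D\Sigma+tD\mathsf c=I$. If $D\Phi\,\xi=0$, pairing with $D\Sigma\,\xi$ gives $D\Sigma\,\xi=0$. Then $D\mathsf c\,\xi=0$, and so $\xi=0$. Thus $\Phi$ is a local diffeomorphism at every point of the set.

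Fix a non-solution cycle, and put $u=(1-t)z+tc$ and $u'=(1-t)z'+tc'$. Using the local inverses of $\Phi$ at $u$ and $u'$, define near $z$ the smooth map
\[
S=(\Sigma\circ\Phi_u^{-1}\circ R)\circ(\Sigma\circ\Phi_{u'}^{-1}\circ R).
\]
It fixes $z$, and $S(z_{k+2})=z_k$ whenever $(u_k,u_{k+1})$ is near $(u,u')$.

(\textbf{Step 2}) We show that $DS(z)$ has an eigenvalue of modulus less than one. If a coordinate of $z$ or $z'$ with $d_j>0$ vanishes, then $D\Sigma(u)$ or $D\Sigma(u')$ is singular, and zero is an eigenvalue.

Otherwise (\ref{it}) is smooth near $z$ and $z'$, and
\[
DS(z)^{-1}=RH'RH,\qquad H=W+\nu D\mathsf c(z),\quad H'=W+\nu D\mathsf c(z').
\]
The largest eigenvalue of this product is $\Lambda^2$, where $\Lambda=\|H'^{1/2}RH^{1/2}\|$. For $\xi\in\Ran A$,
\begin{equation}\label{Lam}
\|\xi\|^2=\langle\xi,R\xi\rangle\le\frac\Lambda2\big(\langle\xi,H^{-1}\xi\rangle+\langle\xi,H'^{-1}\xi\rangle\big).
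\end{equation}
Let $J$ be obtained from $D\mathsf c(z)$ by truncating the factors $d_j/|z_j|$ at $K$. Then
\[
H^{-1}\preceq(W+\nu J)^{-1}=W^{-1}-\nu W^{-1}JW^{-1}+\nu^2W^{-1}J(W+\nu J)^{-1}JW^{-1}.
\]
We have $J^2\preceq KJ$, $W\xi=(1-\nu)\xi$, and $\nu K/(\rho\delta)\le1/10$ by (\ref{nu}). Hence
\[
\langle\xi,H^{-1}\xi\rangle\le\frac{\|\xi\|^2}{1-\nu}-\frac{0.9\,\nu}{(1-\nu)^2}\langle\xi,J\xi\rangle.
\]
Now sum over the two vectors $\xi=Ax_\natural$ and $\xi=\ii Ax_\natural$. The two values of $\langle\xi,J\xi\rangle$ add up to the left side of (\ref{curv}). Therefore
\[
\sum_\xi\langle\xi,H^{-1}\xi\rangle\le\Big(\frac2{1-\nu}-\frac{9\nu}{4(1-\nu)^2}\Big)\|d\|^2<2\|d\|^2=\sum_\xi\|\xi\|^2.
\]
The same holds for $H'$. So (\ref{Lam}) gives $\Lambda>1$, as required.

(\textbf{Step 3}) By Lemma \ref{Lcone}, each non-solution cycle has a neighborhood $U$ of $(u,u')$ and a null set $Z_U$ with the following property: if $(u_{k+2i},u_{k+2i+1})\in U$ for all $i\ge0$, then $z_k\in Z_U$. Countably many such neighborhoods cover all non-solution cycles. Let $Z$ be the union of their null sets.

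Nearest-point maps are monotone. So (\ref{it}) gives, for any two runs,
\[
\|z_{k+1}-\check z_{k+1}\|\ge\rho\delta\|z_k-\check z_k\|.
\]
Thus $z_1$ is a Lipschitz function of $z_k$, and the values of $z_1$ from which some run meets $Z$ form a null set. For fixed $\lambda_0$, the point $z_1$ is an affine function of $y_0$ with invertible linear part $P-(\rho-1)P^\perp$. Hence, for almost every $y_0$, no run converges to a non-solution cycle.

By Theorem \ref{T2}(ii), every run converges along even and odd indices, and the limits form a cycle. For almost every $y_0$ it is therefore a solution cycle. Then $Ax_{k+1}=P(2u_k-z_k)\to e^{\ii\phi}Ax_\natural$, and injectivity of $A$ completes the proof. \hfill$\blacksquare$

\section{Concluding Remarks}

When the second block is only semiconcave, ADMM may have no fixed point, and asymptotic period two takes the place of convergence. For $0<r+s<2$ we found the exact stepsize conditions for the two statements studied here. With a large proximal term, the steps of an arbitrary first block vanish on all problems exactly when $r-s=2$ and $r+s>1+L/\beta$. For the relaxed ADMM with a convex quadratic first block of reduced curvature below $\beta$, the second condition alone is equivalent to asymptotic period two on all problems. The latter result gives recovery in complex Gaussian phase retrieval from almost every starting point and a linear number of measurements.

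Theorem \ref{T4} is qualitative in two respects: its constants are not computed, and it gives no bound on the number of iterations. We also do not know whether it extends to the whole range $1+1/\beta<\rho<2$, or whether the bound (\ref{G}) on the proximal matrix is the smallest possible.

\end{document}
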